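\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}_*}
\newcommand{\Ahat}{\hat{\mathcal{A}}_N}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Dhat}{\widehat{\Delta}}
\newcommand{\Dols}{\widetilde{\Delta}}
\newcommand{\Dor}{\Delta^{\circ}}
\newcommand{\Ht}{\widetilde{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Oracle Properties and Linear Convergence of the Tree-Based Fused Lasso: An Orthogonal Projection Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two guarantees for the tree-based fused lasso of Zhang, Liu and Zhu. The oracle properties follow from comparing the objective at its minimizer with its values at two orthogonal projections. No epi-convergence, subgradient or dual certificate is used. Linear convergence of the accompanying ADMM follows from one scalar inequality and the expansion of one square. Selection consistency and equivalence with the oracle estimator hold for every data-dependent tree. Asymptotic normality holds for every fixed tree, and for the estimated minimum spanning tree when there are no ties between cluster distances. A three-node example shows that it can fail when there are ties.
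\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we revisit the theory of linear model clustering over a network. Each of $K$ nodes holds $n$ observations from a regression
\begin{equation}\label{eq:model}
y_i=X_iw_{i,*}+\varepsilon_i,\qquad w_{i,*}\in\R^d,\quad i=1,\dots,K,
\end{equation}
and nodes with equal coefficient vectors form a cluster. Zhang, Liu and Zhu \cite{ZLZ} estimate the coefficients by placing an adaptive lasso penalty on their differences along a minimum spanning tree (MST). Their main statistical result \cite[Theorem~1]{ZLZ} says that the estimator finds the nonzero differences and estimates them as well as an oracle would. Their second result \cite[Theorem~2]{ZLZ} says that a decentralized alternating direction method of multipliers (ADMM) computes the estimator at a linear rate.

The difficulty in the first result is that the penalty is nonsmooth and has random weights, some of which diverge. The usual proofs either pass to a limiting objective that takes the value $+\infty$, or construct a solution of the Karush--Kuhn--Tucker (KKT) system. Yet the conclusion is geometric: the estimator lies in a certain subspace, close to the projection of the least squares estimator. This suggests a question: \emph{Can the oracle properties be read directly from the geometry of least squares?}

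They can, and the algorithm admits a similar treatment. Our results are the following.
\begin{itemize}
\item \emph{A Deterministic Projection Lemma:} Two comparisons of objective values show that the minimizer lies exactly in the oracle subspace and close to the oracle estimator.
\item \emph{Oracle Properties:} The lemma and Markov's inequality give selection consistency and oracle equivalence, under the tuning conditions of \cite{ZLZ} and for any choice of tree. Normality is then inherited from least squares.
\item \emph{The Effect of Estimating the Tree:} The normal limit in \cite{ZLZ} is written as if the tree were fixed. We prove it in that form, and also for the estimated MST in the absence of ties. For the estimated MST without such a condition, the statement is false.
\item \emph{Linear Convergence:} We prove the contraction inequality of \cite{ZLZ} in the same seminorm, with a rate independent of the responses and of the penalty weights.
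\end{itemize}
Complete proofs are in the supplementary material at the end of the paper. The proof of the oracle theorem consists of Sections~\ref{app:lemma} and~\ref{app:oracle} alone.

\section{Related work}\label{sec:related}

The oracle properties were formulated by Fan and Li \cite{FL} and proved for the adaptive lasso by Zou \cite{Zou}. Zou obtains the limit law by epi-convergence, following \cite{Geyer,KF}, and then obtains the exact zeros from the KKT conditions. For a fixed tree, the change of variables in \cite{ZLZ} turns the estimator into an adaptive lasso, so the statement is essentially Zou's. Fusion penalties on general fixed graphs are treated in \cite{Viallon}. We refer throughout to the arXiv text of \cite{ZLZ}, which does not include its supplementary proofs, and we make no claim about the journal version \cite{ZLZ2}.

The most direct earlier proof that we know verifies the KKT conditions for a candidate supported on the true set. This is the primal--dual witness method \cite{Wainwright}, used for the adaptive lasso in \cite{HMZ,ZGB}. One solves the restricted stationarity equations, checks the signs of the solution, bounds the dual variables on the inactive coordinates, and identifies the candidate with the estimator by uniqueness. That method also covers high-dimensional designs, which we do not consider. In the setting of \cite{ZLZ}, none of these four steps is needed.

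Linear convergence of generalized ADMM is due to Deng and Yin \cite{DY}. They derive a descent inequality from the monotonicity of subgradients, and then bound the primal and dual errors by the descent. Describing a proximal map through its slopes, as we do, is also a known device; see \cite{Boley,Nishihara,Erseghe}.

The closest ideas to our statistical argument are Clarke's exact penalty principle \cite[Proposition~2.4.3]{Clarke} and the comparison of a vector with a nearby vector in the true model. The latter appears in \cite{FL}, where inactive coordinates are set to zero, and in \cite{MH}, where coordinates are averaged within clusters. Writing the loss as a squared distance from the unpenalized estimator is standard \cite{WL}. Our argument differs from those of \cite{FL,MH} in three ways: 1) we project orthogonally \emph{in the inner product of the design}, which removes the cross term between the two components; 2) the comparison is therefore global, and needs no preliminary rate or localization; 3) the penalty is never differentiated.

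\section{Model and problem statement}\label{sec:model}

Let $G$ be a connected graph on the $K$ nodes. We keep $K$, $d$ and $w_*$ fixed, and let $N=Kn$ grow by adding observations at each node. Stacking \eqref{eq:model} gives $y=Xw_*+\varepsilon$ with $X=\diag(X_1,\dots,X_K)$. The method starts from the ordinary least squares (OLS) estimator $\tilde w=(X^\top X)^{-1}X^\top y$, so $X$ has full column rank throughout.

Let $T$ be a spanning tree of $G$, with its edges listed lexicographically and oriented from the smaller index to the larger. In \cite{ZLZ}, $T$ is the MST for the estimated edge lengths $\|\tilde w_i-\tilde w_j\|$. Let $H$ be the matrix that maps $w$ to the differences $w_i-w_j$ along the edges of $T$. It has full row rank, and appending the $d$ rows $K^{-1/2}\mathbf 1^\top\otimes I_d$ gives an invertible matrix $\Ht$. Put
\[
Z=X\Ht^{-1},\qquad \Delta_*=\Ht w_*,\qquad \Dols=\Ht\tilde w .
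\]
For a constant $\gamma>0$, the estimator $\Dhat$ minimizes
\begin{equation}\label{eq:obj}
\frac12\|y-Z\Delta\|^2+\lambda_N\sum_{p=1}^{dK}\pi_p|\Delta_p|,
\qquad
\pi_p=\begin{cases}|\Dols_p|^{-\gamma},&p\le d(K-1),\\ 0,&\text{otherwise,}\end{cases}
\end{equation}
with $\infty\cdot0=0$. Let $\A$ and $\Ahat$ be the supports of $\Delta_*$ and $\Dhat$, where the $d$ unpenalized indices are always included.

\begin{assumption}\label{as:model}
i) The errors are i.i.d.\ with mean zero and variance $\sigma^2>0$, and are independent of the covariates. ii) $N^{-1}Z^\top Z-C\xrightarrow{p}0$, where the positive definite matrix $C$ is constant or, more generally, a fixed function of $T$.
\end{assumption}

\begin{remark}
Assumption~2 of \cite{ZLZ} is the case of constant $C$. Part ii) also holds, for any rule for choosing $T$, whenever $N^{-1}X^\top X\xrightarrow{p}Q\succ0$. Of the network assumption in \cite{ZLZ} we need only that $G$ is connected.
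\end{remark}

\begin{remark}
The convention on the unpenalized indices matters only if one of their true values is zero, which an unpenalized estimate cannot be expected to detect. If these coordinates are given adaptive weights too, our proofs apply unchanged with ordinary supports.
\end{remark}

\section{Problem reformulation: a projection-based approach}\label{sec:proj}

Give $\R^{dK}$ the Euclidean norm $\|v\|_Z=\|Zv\|$, and let $\M$ be the subspace of vectors supported on $\A$. By Pythagoras' theorem, \eqref{eq:obj} equals a constant plus
\begin{equation}\label{eq:reform}
\frac12\|\Delta-\Dols\|_Z^2+R_0(\Delta)+R_1(\Delta),
\end{equation}
where
\[
R_0(\Delta)=\lambda_N\sum_{p\notin\A}\pi_p|\Delta_p|,\qquad
R_1(\Delta)=\lambda_N\sum_{p\in\A}\pi_p|\Delta_p| .
\]
The \emph{oracle estimator} $\Dor$, which is least squares restricted to $\M$, is the orthogonal projection of $\Dols$ onto $\M$ in this norm. The adaptive weights make $R_0$ rise steeply away from $\M$ and make $R_1$ almost flat. The next lemma shows that nothing else about the penalty matters (the proof is in Section~\ref{app:lemma}).

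\begin{lemma}\label{lem:proj}
Let $\Pi$ be the orthogonal projection onto a subspace $\M$ of a Euclidean space. Suppose that $R_0$ vanishes on $\M$, that $R_0\ge a\dist(\cdot,\M)$, and that $R_1$ is $b$-Lipschitz. If $a\ge b+\dist(\tilde x,\M)$, then every minimizer $\hat x$ of $L(x)=\frac12\|x-\tilde x\|^2+R_0(x)+R_1(x)$ satisfies
\[
\hat x\in\M\qquad\text{and}\qquad\|\hat x-\Pi\tilde x\|\le 2b .
\]
\end{lemma}

\section{Statistical guarantee: an exact penalty approach}\label{sec:stat}

In \eqref{eq:reform}, the distance from $\Dols$ to $\M$ is bounded in probability. We can take $a$ of order $\lambda_NN^{(\gamma-1)/2}$ and $b$ of order $\lambda_N/\sqrt N$. Thus the two tuning conditions of \cite{ZLZ} say exactly that $a\to\infty$ and $b\to0$. Write $C_{\A}$ for the principal submatrix of $C$ indexed by $\A$.

\begin{theorem}\label{thm:oracle}
Let Assumption~\ref{as:model} hold, and let $\lambda_N/\sqrt N\to0$ and $\lambda_NN^{(\gamma-1)/2}\to\infty$. For any spanning tree $T$, which may depend on the data:
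\begin{enumerate}
\item[i)] (Selection Consistency) $\PP(\Ahat=\A)\to1$;
\item[ii)] (Oracle Equivalence) $\sqrt N(\Dhat-\Dor)\xrightarrow{p}0$.
\end{enumerate}
If $T$ equals a fixed tree with probability tending to one, then also:
\begin{enumerate}
\item[iii)] (Asymptotic Normality) $\sqrt N\,[\Dhat-\Delta_*]_{\A}\xrightarrow{d}\mathcal N\big(0,\sigma^2(C_{\A})^{-1}\big)$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:oracle}. Parts i) and iii) are the two conclusions of \cite[Theorem~1]{ZLZ}.

The estimated MST need not settle on one tree, because its edges inside a cluster are chosen by the noise. By part ii), whether this affects normality is a question about least squares only. To answer it, call $\|w_{i,*}-w_{j,*}\|$ the \emph{true length} of an edge $(i,j)$ of $G$. Call the connected components formed by the edges of true length zero \emph{blocks}. These are the clusters, provided each cluster is connected in $G$. We say there are \emph{no ties} if edges with the same positive true length always join the same pair of blocks.

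\begin{proposition}\label{prop:mst}
In the setting of Theorem~\ref{thm:oracle}, let $T$ be the estimated MST. Suppose that $N^{-1}X^\top X\xrightarrow{p}Q\succ0$ and that there are no ties. Then $\PP(T=T_0)$ converges for each tree $T_0$. If its limit is positive, iii) holds conditionally on $T=T_0$, with the $C$ and $\A$ of $T_0$. In particular, iii) holds unconditionally when $C$ and $\A$ are nonrandom.
\end{proposition}

The proof is in Section~\ref{app:mst}. Section~\ref{sec:example} shows that the condition on ties cannot be dropped.

\section{Optimization guarantee: a sum-of-squares approach}\label{sec:opt}

In this section the data and the tree are fixed, and $\Delta\in\R^{d(K-1)}$ contains only the edge coordinates. The problem is to minimize $\frac12\|y-Xw\|^2+g(\Delta)$ subject to $\Delta=Hw$, where $g(\Delta)=\lambda_N\sum_p\pi_p|\Delta_p|$. Take $\tau>0$ and $D=\diag(D_1,\dots,D_K)\otimes I_d$, and put $P=D-\tau H^\top H$. Let $S$ soft-threshold coordinate $p$ at level $\lambda_N\pi_p/\tau$. In stacked form, Algorithm~1 of \cite{ZLZ} is
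\begin{equation}\label{eq:admm}
\begin{aligned}
\Delta^{t+1}&=S(Hw^t-z^t/\tau),\\
(X^\top X+D)\,w^{t+1}&=X^\top y+H^\top(\tau\Delta^{t+1}+z^t)+Pw^t,\\
z^{t+1}&=z^t-\tau(Hw^{t+1}-\Delta^{t+1}).
\end{aligned}
\end{equation}
Write $\|w\|_D^2=w^\top Dw$, and likewise for $P$. For $u=(w,\Delta,z)$, the seminorm used in \cite{ZLZ} is $\|u\|_{\mathbf G}^2=\|w\|_D^2+\|z\|^2/\tau$.

The last two updates depend on $\Delta^{t+1}$ and $z^t$ only through $\Delta^{t+1}+z^t/\tau$. In each coordinate, the error of this vector lies between the errors of $Hw^t$ and $z^t/\tau$. This is all we need from the nonlinear step, and the remaining linear step is a strict contraction (see Section~\ref{app:admm}).

\begin{theorem}\label{thm:admm}
Let $P\succ0$ and let $\bar u$ be the KKT point. There is a $\delta>0$, depending only on $X$, $H$, $D$ and $\tau$, such that from any starting point
\[
\|u^{t+1}-\bar u\|_{\mathbf G}^2\le(1+\delta)^{-1}\|u^t-\bar u\|_{\mathbf G}^2\qquad\text{for all }t\ge0 .
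\]
In particular, $\|u^t-\bar u\|_{\mathbf G}\to0$.
\end{theorem}

\section{A three-node example}\label{sec:example}

Let $G$ be a triangle, let $d=2$, and take
\[
w_{1,*}=(1,2),\qquad w_{2,*}=(0,0),\qquad w_{3,*}=(2,1).
\]
Let the errors be standard normal. Let the covariates at each node alternate between $(\sqrt2,0)$ and $(0,\sqrt2)$, so that $X_i^\top X_i/n\to I_2$.

Edge $(1,3)$ has true length $\sqrt2$, and the other two edges are tied at $\sqrt5$. With probability tending to one, the MST consists of $(1,3)$ and one of $(1,2)$, $(2,3)$. For both trees $HH^\top=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)\otimes I_2$, and no coordinate of $\Delta_*$ is zero. So $\A$ and $C=\frac13(\Ht\Ht^\top)^{-1}$ are the same for both, and all the assumptions of \cite[Theorem~1]{ZLZ} hold. Moreover $\Dor=\Dols$.

The vectors $\sqrt n(\tilde w_i-w_{i,*})$ converge in law to independent $\mathcal N(0,I_2)$ vectors $\xi_i$. Put
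\[
\alpha=\xi_1-\xi_2,\qquad\beta=\xi_2-\xi_3,\qquad W=\langle(1,2),\alpha\rangle+\langle(2,1),\beta\rangle .
\]
By the delta method, $\sqrt{5n}\,(\|\tilde w_1-\tilde w_2\|-\|\tilde w_2-\tilde w_3\|)$ converges jointly to $W$. So in the limit, edge $(2,3)$ is chosen when $W>0$. By Theorem~\ref{thm:oracle}\,ii), the sum of the two edge components of $\sqrt n(\Dhat-\Delta_*)$ converges in law to
\[
Y=(\xi_1-\xi_3)+\alpha+(\beta-\alpha)\mathbf 1\{W>0\}.
\]
We have $\operatorname{Cov}(\alpha,W)=(0,3)$, $\operatorname{Cov}(\beta,W)=(3,0)$ and $\operatorname{Var}W=12$. Therefore
\[
\mathbb EY=\frac{\operatorname{Cov}(\beta-\alpha,W)}{\sqrt{2\pi\operatorname{Var}W}}=\frac{(3,-3)}{\sqrt{24\pi}}\ne0 .
\]
Hence $\sqrt N(\Dhat-\Delta_*)$ has no centered normal limit, however the two edges are numbered.

\section{Conclusion}

We derived the oracle properties of the tree-based fused lasso from two comparisons of objective values, and the linear rate of its ADMM from one sum of squares. The statistical argument separates the effect of the penalty from that of estimating the tree. The penalty always reproduces the oracle estimator to first order, while the choice of tree can introduce a bias when distances are tied. Since Lemma~\ref{lem:proj} does not involve the dimension, it may also be useful when the network grows with the sample size.

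\begin{thebibliography}{99}\small
\bibitem{Boley} D.~Boley. Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs. \emph{SIAM J. Optim.} 23 (2013).
\bibitem{Clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{DY} W.~Deng and W.~Yin. On the global and linear convergence of the generalized alternating direction method of multipliers. \emph{J. Sci. Comput.} 66 (2016).
\bibitem{Erseghe} T.~Erseghe. New results on the local linear convergence of ADMM: a joint approach. arXiv:1907.03823, 2019.
\bibitem{FL} J.~Fan and R.~Li. Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96 (2001).
\bibitem{Geyer} C.~J. Geyer. On the asymptotics of constrained $M$-estimation. \emph{Ann. Statist.} 22 (1994).
\bibitem{HMZ} J.~Huang, S.~Ma and C.-H. Zhang. Adaptive Lasso for sparse high-dimensional regression models. \emph{Statist. Sinica} 18 (2008), 1603--1618.
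\bibitem{KF} K.~Knight and W.~Fu. Asymptotics for lasso-type estimators. \emph{Ann. Statist.} 28 (2000).
\bibitem{MH} S.~Ma and J.~Huang. A concave pairwise fusion approach to subgroup analysis. \emph{J. Amer. Statist. Assoc.} 112 (2017).
\bibitem{Nishihara} R.~Nishihara, L.~Lessard, B.~Recht, A.~Packard and M.~I. Jordan. A general analysis of the convergence of ADMM. arXiv:1502.02009, 2015.
\bibitem{Viallon} V.~Viallon, S.~Lambert-Lacroix, H.~Hoefling and F.~Picard. On the robustness of the generalized fused lasso to prior specifications. \emph{Stat. Comput.} 26 (2016).
\bibitem{Wainwright} M.~J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55 (2009).
\bibitem{WL} H.~Wang and C.~Leng. Unified LASSO estimation by least squares approximation. \emph{J. Amer. Statist. Assoc.} 102 (2007).
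\bibitem{ZLZ} X.~Zhang, J.~Liu and Z.~Zhu. Distributed linear model clustering over networks: a tree-based fused-lasso ADMM approach. arXiv:1905.11549, 2019.
\bibitem{ZLZ2} X.~Zhang, J.~Liu and Z.~Zhu. Learning coefficient heterogeneity over networks: a distributed spanning-tree-based fused-lasso regression. \emph{J. Amer. Statist. Assoc.} 119 (2024), 485--497.
\bibitem{ZGB} S.~Zhou, S.~van de Geer and P.~B\"uhlmann. Adaptive Lasso for high dimensional regression and Gaussian graphical modeling. arXiv:0903.2515, 2009.
\bibitem{Zou} H.~Zou. The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101 (2006), 1418--1429.
\end{thebibliography}

\appendix
\section{Supplementary material}

\subsection{Proof of Lemma~\ref{lem:proj}}\label{app:lemma}

Let $v=\hat x-\Pi\hat x$. Since $v\perp\M$,
\[
\|\hat x-\tilde x\|^2-\|\Pi\hat x-\tilde x\|^2=\|v\|^2-2\langle v,\tilde x-\Pi\tilde x\rangle .
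\]
Comparing $\hat x$ with $\Pi\hat x$ and using Cauchy--Schwarz gives
\[
0\ge L(\hat x)-L(\Pi\hat x)\ge\tfrac12\|v\|^2+\big(a-b-\dist(\tilde x,\M)\big)\|v\| .
\]
So $v=0$, that is, $\hat x\in\M$. Comparing $\hat x$ with $\Pi\tilde x$ and using Pythagoras' theorem now gives
\[
0\ge L(\hat x)-L(\Pi\tilde x)\ge\tfrac12\|\hat x-\Pi\tilde x\|^2-b\|\hat x-\Pi\tilde x\| ,
\]
which is the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

\emph{Parts i) and ii).} There are finitely many trees. So the nonzero coordinates of $\Delta_*$ are at least some constant $\mu>0$ in absolute value. Likewise, Assumption~\ref{as:model}\,ii) gives a constant $\kappa$ such that, with probability tending to one,
\begin{equation}\label{eq:norms}
\kappa^{-1}\|v\|_Z\le\sqrt N\,\|v\|_1\le\kappa\|v\|_Z\qquad\text{for all }v .
\end{equation}
For every tree, $Z(\Dols-\Delta_*)$ is the projection of $\varepsilon$ onto the column space of $X$, so $\mathbb E\|\Dols-\Delta_*\|_Z^2=dK\sigma^2$. Fix $r>0$ and work on the event that \eqref{eq:norms} holds and $\|\Dols-\Delta_*\|_Z\le r$. By Markov's inequality, its probability is at least $1-dK\sigma^2/r^2-o(1)$.

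On this event $\|\Dols-\Delta_*\|_1\le\kappa r/\sqrt N$. Hence, for large $N$,
\[
\pi_p\ge\big(\sqrt N/(\kappa r)\big)^\gamma\quad(p\notin\A),\qquad
\pi_p\le(2/\mu)^\gamma\quad(p\in\A).
\]
Setting the coordinates outside $\A$ to zero moves any $\Delta$ into $\M$, so \eqref{eq:norms} gives $\dist(\Delta,\M)\le\kappa\sqrt N\sum_{p\notin\A}|\Delta_p|$. Thus $R_0$ and $R_1$ satisfy the conditions of Lemma~\ref{lem:proj}, in the norm $\|\cdot\|_Z$, with
\[
a=\frac{\lambda_NN^{(\gamma-1)/2}}{\kappa(\kappa r)^\gamma}\to\infty,\qquad
b=\kappa\Big(\frac2\mu\Big)^{\gamma}\frac{\lambda_N}{\sqrt N}\to0 .
\]
Since $\Delta_*\in\M$, both $\dist(\Dols,\M)$ and $\|\Dor-\Delta_*\|_Z$ are at most $r$. For large $N$, the lemma and \eqref{eq:norms} therefore give
\[
\Dhat\in\M,\qquad
\sqrt N\|\Dhat-\Dor\|_1\le2\kappa b,\qquad
\|\Dhat-\Delta_*\|_1\le\frac{\kappa(r+2b)}{\sqrt N}<\mu .
\]
The first and third statements imply $\Ahat=\A$. As $r$ is arbitrary, i) and ii) follow.

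\medskip\noindent
\emph{Part iii).} We may take $T$ fixed. Then $N^{-1}X^\top X\xrightarrow{p}Q:=\Ht^\top C\Ht$, and the classical central limit theorem for least squares gives
\begin{equation}\label{eq:clt}
N^{-1/2}X^\top\varepsilon\xrightarrow{d}\mathcal N(0,\sigma^2Q).
\end{equation}
Equivalently, $N^{-1/2}Z^\top\varepsilon\xrightarrow{d}\mathcal N(0,\sigma^2C)$. With $Z_{\A}$ denoting the columns of $Z$ indexed by $\A$,
\[
\sqrt N\,[\Dor-\Delta_*]_{\A}
=\big(N^{-1}Z_{\A}^\top Z_{\A}\big)^{-1}N^{-1/2}Z_{\A}^\top\varepsilon
\xrightarrow{d}\mathcal N\big(0,\sigma^2(C_{\A})^{-1}\big).
\]
By ii), the same limit holds for $\Dhat$. \qed

\begin{remark}
For completeness, we recall why \eqref{eq:clt} needs no further condition on the design. Let $s_n$ be the trace of $X^\top X$ at local sample size $n$, so that $s_n/n\xrightarrow{p}s:=K\operatorname{tr}Q$. For any fixed $m$, every squared row norm of $X$ is at most
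\[
\max_{1\le l\le m}\big(s_{\lfloor ln/m\rfloor}-s_{\lfloor(l-1)n/m\rfloor}\big)=n\big(s/m+o_p(1)\big).
\]
So the largest squared row norm is $o_p(N)$. For i.i.d.\ errors of finite variance, this gives Lindeberg's condition conditionally on $X$, in probability. The Lindeberg--Feller theorem, applied along almost surely convergent subsequences, yields \eqref{eq:clt}.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:mst}}\label{app:mst}

By \eqref{eq:clt}, $\xi^N=\sqrt N(\tilde w-w_*)\xrightarrow{d}\xi\sim\mathcal N(0,\sigma^2Q^{-1})$. Jointly with this, $\sqrt N$ times the error in the estimated length of an edge $(i,j)$ converges to
\[
k_{ij}(\xi)=\begin{cases}\|\xi_i-\xi_j\|,&\text{if } w_{i,*}=w_{j,*},\\[2pt]
\langle w_{i,*}-w_{j,*},\,\xi_i-\xi_j\rangle/\|w_{i,*}-w_{j,*}\|,&\text{otherwise.}\end{cases}
\]
Since $\xi$ has a density, distinct edges of equal true length almost surely have distinct values of $k$. Kruskal's algorithm determines the MST from the ranking of the edges alone. Therefore $(T,\xi^N)\xrightarrow{d}(T(\xi),\xi)$, where $T(\xi)$ is the tree obtained by ranking first by true length and then by $k$.

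Let $\mathcal V$ be the space of vectors $w$ that are constant on each block. Take projections in the inner product given by $Q$, in which $\xi$ is a spherical Gaussian. Because there are no ties, adding an element of $\mathcal V$ to $\xi$ shifts $k$ by the same amount on all edges of a given true length. Hence $T(\xi)=T(\xi-\Pi_{\mathcal V}\xi)$, which is independent of $\Pi_{\mathcal V}\xi$.

Let $\PP(T(\xi)=T_0)>0$, and form $\Ht$, $\M$ and $\mathcal U=\Ht^{-1}\M$ from $T_0$. Edges of true length zero are ranked first, so $T_0$ contains a spanning tree of every block. Thus $\mathcal U\subseteq\mathcal V$. For the tree $T_0$, the vector $\sqrt N(\Dor-\Delta_*)$ is $\Ht$ times the projection of $\xi^N$ onto $\mathcal U$ in the inner product $N^{-1}X^\top X$. Jointly with $T$, it converges to
\[
\Ht\,\Pi_{\mathcal U}\xi=\Ht\,\Pi_{\mathcal U}\Pi_{\mathcal V}\xi ,
\]
which is independent of $T(\xi)$. So conditioning on $T=T_0$ does not change the limit law found in Section~\ref{app:oracle}. Theorem~\ref{thm:oracle}\,ii) transfers this law to $\Dhat$. Summing over $T_0$ gives the last assertion. \qed

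\subsection{Proof of Theorem~\ref{thm:admm}}\label{app:admm}

The KKT conditions are $\bar\Delta=H\bar w$, $X^\top(X\bar w-y)=H^\top\bar z$ and $-\bar z\in\partial g(\bar\Delta)$. The last is the same as $\bar\Delta=S(\bar\Delta-\bar z/\tau)$, so $\bar u$ is a fixed point of \eqref{eq:admm}. Write $e=w^t-\bar w$ and $\zeta=(z^t-\bar z)/\tau$, use primes for time $t+1$, and put $s=\Delta^{t+1}-\bar\Delta+\zeta$.

Scalar soft-thresholding is nondecreasing and $1$-Lipschitz. So for each $p$ there is a $\theta_p\in[0,1]$ with $s_p=\theta_p(He)_p+(1-\theta_p)\zeta_p$. Hence $s_p^2\le(He)_p^2+\zeta_p^2$. Since $D=P+\tau H^\top H$, summing gives
\begin{equation}\label{eq:between}
E:=\|e\|_P^2+\tau\|s\|^2\le\|e\|_D^2+\tau\|\zeta\|^2=\|u^t-\bar u\|_{\mathbf G}^2 .
\end{equation}
The other two updates read $(X^\top X+D)e'=Pe+\tau H^\top s$ and $\zeta'=s-He'$. Expanding the squares,
\[
\|e-e'\|_P^2+\tau\|\zeta'\|^2
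=E-2\langle e',Pe+\tau H^\top s\rangle+\|e'\|_D^2
=E-\|e'\|_D^2-2\|Xe'\|^2 .
\]
In other words,
\begin{equation}\label{eq:sos}
E=\|u^{t+1}-\bar u\|_{\mathbf G}^2+F,\qquad F:=2\|Xe'\|^2+\|e-e'\|_P^2 .
\end{equation}
Both terms of this sum are quadratic forms in $(e,s)$, with coefficients determined by $X$, $H$, $D$ and $\tau$. The form $F$ is positive definite. Indeed, $F=0$ forces $e'=e=0$, hence $H^\top s=0$, and hence $s=0$ because $H$ has full row rank. In finite dimension it follows that $F\ge\delta\|u^{t+1}-\bar u\|_{\mathbf G}^2$ for some $\delta>0$ depending only on these coefficients. Combining this with \eqref{eq:between} and \eqref{eq:sos} proves the theorem. \qed

\end{document}
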